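# Single Proxy Control from One Product of Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative control outcome that serves as a proxy for the treatment-free potential outcome can be used to remove confounding bias. Park, Richardson and Tchetgen Tchetgen (2024) showed that one such proxy identifies the effect of treatment on the treated, with no restriction on effect heterogeneity. They also obtained a doubly robust, locally efficient estimator. We give a short, self-contained proof of all six of their results. Their estimating function is the product of a treatment residual and an outcome residual, and its mean is unaffected by either nuisance function once the other is correct. The identification formulas and double robustness follow by substitution. Averaging the same product under two laws gives an exact formula for the change in the parameter. This yields the influence function without differentiating the bridge function or decomposing the score.

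## 1 Introduction

When treatment depends on hidden factors, an outcome known to be unaffected by treatment carries information about the resulting bias. Such a variable is called a negative control outcome (NCO). The Control Outcome Calibration Approach (COCA) of Tchetgen Tchetgen (2013) regards the NCO as a noisy measurement of the treatment-free potential outcome. For continuous outcomes, it originally required a constant treatment effect.

Park, Richardson and Tchetgen Tchetgen (2024), hereafter PRT, removed that requirement. Their main theorem identifies the effect of treatment on the treated (ETT) through either an *extended propensity score* or a *confounding bridge function* (their Results 1–3). They complete it with an efficiency bound, double robustness and asymptotic normality (their Results 4–6). Each result is proved by its own calculation.

Several of these statements have close relatives. In the missing data literature on shadow variables, the weighting equation appears in d'Haultfœuille (2010), and the bridge formula is Corollary 1 of Li, Miao and Tchetgen Tchetgen (2023). Xu and Gretton (2023) extend the bridge formula to continuous treatments. The closest general treatments of estimation are Ghassami et al. (2022) and Bennett et al. (2022). The former start from a given influence function that is affine in each of two nuisance functions, and the latter start from a given conditional moment restriction. Both derive double robustness and asymptotic normality. To apply them here, one must first supply the causal identification argument, and efficiency needs a further argument. PRT establish efficiency as Cui et al. (2024) do for proximal causal inference, by differentiating the bridge equation along a submodel.

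In this paper, we derive the whole theory from one fact: the treatment residual has mean zero given the treatment-free outcome, the proxy and the covariates. PRT use special cases of this fact at separate points. Stated once, and combined with the product form of the estimating function, it replaces all of their counterfactual calculations. It also reduces the derivation of the influence function to a subtraction. We keep PRT's numbering of results. All proofs are in the Supplementary Material, and they rely only on textbook probability and the bounded inverse theorem.

## 2 Notation and Brief Review of Single Proxy Control

The observed data $O=(Y,A,W,X)\sim P$ consist of an outcome, a binary treatment, an NCO and covariates. Let $Y^0,Y^1$ be the potential outcomes, and let $\rho=\Pr(A=1)\in(0,1)$. We take $Y^0$ to be integrable, and $Y$ to be integrable under every law considered. The targets are
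$$
\psi^*=E(Y^1-Y^0\mid A=1),\qquad \psi_0^*=E(Y^0\mid A=1).
$$
The extended propensity score is $\pi^*(y,x)=\Pr(A=1\mid Y^0=y,X=x)$, and its odds are $\omega^*=\pi^*/(1-\pi^*)$.

**Assumption 1.** $Y=Y^A$ almost surely.

**Assumption 2.** $W\perp\!\!\!\perp A\mid (Y^0,X)$.

**Assumption 3.** $\pi^*(Y^0,X)<1$ almost surely.

PRT's Assumption 2 also says that $W$ is unaffected by treatment and is associated with $Y^0$. The proofs do not need these two conditions. Assumption 3 is their condition that the support of $(Y^0,X)$ among the treated lies within that among the untreated, with support meaning the set where the density is positive. It is exactly what makes $\omega^*$ finite, and we fix a version of $\omega^*$ that is finite everywhere.

An integrable function $b(W,X)$ is a *bridge function* for a law of $O$ if, under that law,
$$
E\{b(W,X)\mid Y,X,A=0\}=Y \tag{1}
$$
almost surely among the untreated. For arbitrary functions $\omega$ and $b$, define
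$$
R_\omega=A-(1-A)\,\omega(Y,X),\qquad \zeta(\omega,b)=R_\omega\,\{Y-b(W,X)\},
$$
and write $R^*=R_{\omega^*}$. When arguments are omitted, $\omega$ means $\omega(Y,X)$ and $b$ means $b(W,X)$. The following result, proved in Section B.1, drives the rest of the paper.

**Result 0.** *Suppose that Assumptions 1–3 hold.*

*(i) If $G=g(Y^0,W,X)$ is integrable, then $E|R^*G|\le 2E|G|$ and $E(R^*G)=0$.*

*(ii) For every integrable $b$, we have $E\{\zeta(\omega^*,b)\}=\rho\psi^*$.*

*(iii) If $b$ is a bridge function for any law $Q$, then $E_Q\{\zeta(\omega,b)\}=E_Q\{A(Y-b)\}$ for every $\omega$ such that $\zeta(\omega,b)$ is $Q$-integrable.*

## 3 Identification and Efficiency for the Effect on the Treated

### 3.1 Identification via Weighting

Let $p^*(W,X)=\Pr(A=1\mid W,X)$. Result 0(i) ties the unknown odds to the observed data.

**Result 1.** *Under Assumptions 1–3, almost surely $p^*(W,X)<1$ and*
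$$
\frac{p^*(W,X)}{1-p^*(W,X)}=E\{\omega^*(Y,X)\mid W,X,A=0\}. \tag{2}
$$

Setting $b=0$ in Result 0(ii) gives the weighting formula.

**Result 2.** *Under Assumptions 1–3,*
$$
\psi_0^*=\frac{E\{(1-A)Y\omega^*(Y,X)\}}{E\{(1-A)\omega^*(Y,X)\}}. \tag{3}
$$
*If (2) has a unique solution, then $\omega^*$, $\pi^*$, $\psi_0^*$ and $\psi^*$ are nonparametrically identified.*

### 3.2 Identification via a Bridge Function

The second route does not require either integral equation to have a unique solution.

**Assumption 4.** $P$ has a bridge function $b^*$.

Write $\zeta^*=\zeta(\omega^*,b^*)$. Parts (ii) and (iii) of Result 0 both evaluate $E(\zeta^*)$, and equating the two values gives the bridge formula.

**Result 3.** *Under Assumptions 1–4, every bridge function $b^*$ for $P$ satisfies*
$$
\psi_0^*=E\{b^*(W,X)\mid A=1\},\qquad \psi^*=E\{Y-b^*(W,X)\mid A=1\}.
$$

### 3.3 Semiparametric Efficiency

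Let $\mathcal M$ be the set of laws of $O$ that have a bridge function. As in PRT, a submodel is a path $(P_t,b_t)$ that equals $(P,b^*)$ at $t=0$, where $b_t$ is a bridge function for $P_t$. The parameter along the path is $\psi_t=E_t(Y-b_t\mid A=1)$. Let $f_t$ be the density of $P_t$ with respect to a probability measure $\mu$. We call the submodel *regular*, with score $s\in L_2(P)$, if the following hold along every sequence $t\to0$:

- **(R1)** $(f_t-f_0)/t\to sf_0$ in $L_1(\mu)$, and $b_t\to b^*$ in $\mu$-measure.
- **(R2)** $\zeta(\omega^*,b_t)(f_t-f_0)/t$ is uniformly integrable under $\mu$.

PRT take $b_t$ to be differentiable in $t$, whereas (R1) asks only for continuity at zero. They also pass limits under the integral sign without stating a condition, and (R2) makes such a condition explicit. It holds under domination, and also under differentiability in quadratic mean with bounded second moments; see Section A.1.

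An *influence function* is a mean-zero $\varphi\in L_2(P)$ such that $d\psi_t/dt|_{t=0}=E(\varphi s)$ for every regular submodel. It is *efficient* if it lies in the tangent space, which is the closed linear span of the scores. Its variance is then the efficiency bound. In our notation, PRT's candidate is
$$
\mathrm{IF}(O;\omega,b)=\{\zeta(\omega,b)-A\psi^*\}/\rho .
$$
Let $T:L_2(W,X)\to L_2(Y,X\mid A=0)$ be the bounded operator $Tg=E\{g(W,X)\mid Y,X,A=0\}$.

**Result 4.** *Suppose that Assumptions 1–4 hold and that $\zeta^*$ has finite variance.*

*(i) $\mathrm{IF}(O;\omega^*,b^*)$ is an influence function for $\psi^*$ under $\mathcal M$.*

*(ii) Suppose also that $T$ is surjective and that $b^*$ is the unique bridge function in $L_2(W,X)$. Then this influence function is efficient, and the efficiency bound is $\mathrm{Var}\{\mathrm{IF}(O;\omega^*,b^*)\}$.*

For part (ii), PRT also assume that (2) has a unique solution, which we do not use.

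**Result 5.** *Suppose that Assumptions 1–3 hold, and that $b^\dagger$ and $\zeta(\omega^\dagger,b^\dagger)$ are integrable. If $\omega^\dagger=\omega^*$, or if $b^\dagger$ is a bridge function for $P$, then $E\{\mathrm{IF}(O;\omega^\dagger,b^\dagger)\}=0$.*

## 4 The Cross-fitted Estimator

Split $N$ independent copies of $O$ at random into a fixed number $K\ge2$ of folds, whose sizes satisfy $n_k/N\to1/K$. Let $\mathbb P_N$ and $\mathbb P_k$ denote averages over the whole sample and over fold $k$, and let $\bar A=\mathbb P_N(A)$. Let $\hat\omega_k$ and $\hat b_k$ be estimated outside fold $k$, by PRT's minimax method or any other, and put $\hat\zeta_k=\zeta(\hat\omega_k,\hat b_k)$. PRT's estimators are $\hat\psi=K^{-1}\sum_k\hat\psi_k$ and $\hat\sigma^2=K^{-1}\sum_k\hat\sigma_k^2$, where
$$
\hat\psi_k=\frac{\mathbb P_N(AY)+\mathbb P_k(\hat\zeta_k-AY)}{\bar A},\qquad
\hat\sigma_k^2=\frac{\mathbb P_k\{(\hat\zeta_k-A\hat\psi_k)^2\}}{\bar A^2}.
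$$
Write $\delta_\omega=\hat\omega_k-\omega^*$ and $\delta_b=\hat b_k-b^*$. The expectation $E^{(-k)}$ and the $L_2(P)$ norm $\|\cdot\|$ hold the split and the data outside fold $k$ fixed.

**Assumption 5.** The following hold for each $k$.

(i) $|\omega^*|$ and $|\hat\omega_k|$ are bounded by a constant $C\ge 1$, and $Y$, $b^*$, $\hat b_k$ are square-integrable.

(ii) $\|\delta_\omega\|=o_P(1)$ and $\|\delta_b\|=o_P(1)$.

(iii) The smaller of the two products
$$
\|\delta_\omega\|\,\big\|E^{(-k)}\{(1-A)\delta_b\mid Y,X\}\big\|,\qquad
\|\delta_b\|\,\big\|E^{(-k)}\{(1-A)\delta_\omega\mid W,X\}\big\|
$$
is $o_P(N^{-1/2})$.

Conditions (ii) and (iii) are those of PRT. Condition (i) is weaker than theirs, which also bounds $b^*$ and $\hat b_k$, keeps the odds away from zero, and requires $E(Y^4)<\infty$.

**Result 6.** *Under Assumptions 1–5, $\sqrt N(\hat\psi-\psi^*)$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=\mathrm{Var}\{\mathrm{IF}(O;\omega^*,b^*)\}$. Moreover, $\hat\sigma^2\to\sigma^2$ in probability.*

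## 5 Discussion

The proof is simpler in three respects. First, the proxy assumption is invoked once, in Result 0(i), and Results 1, 2, 3 and 5 are then substitutions. Second, the influence function is read from an exact identity, equation (4) below. No derivative of the bridge function, conditional score or restriction on scores appears. Third, a single two-term decomposition controls the bias, the stochastic remainder and the variance estimator in Result 6.

The general ideas behind these steps are known. Equation (4) is an envelope argument in the spirit of Milgrom and Segal (2002). It is an exact instance of the principle that an orthogonal estimating function gives an influence function, which Chen, Kennedy and Balakrishnan (2026) study in general. Graham and Rotnitzky (2026) stress that orthogonality and differentiability along all submodels are distinct properties in ill-posed problems. Section A.2 shows directly that Result 4(i) needs some condition on $b_t$. The link between the range of $T$ and an unrestricted tangent space is developed by Chen and Santos (2018) and, for negative controls, by Chen and Xie (2025). The product form of the bias, which PRT also derive, is the mixed bias property of Rotnitzky, Smucler and Robins (2021). Conditioning on the training sample is the usual cross-fitting device (Schick, 1986; Chernozhukov et al., 2018).

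## Supplementary Material

Section A comments on the definition of a regular submodel and is not used in the proofs. Section B proves Results 0–6.

## A Details on Regular Submodels

### A.1 Differentiability in Quadratic Mean

Put $u_t=\sqrt{f_t}$ and $\zeta_t=\zeta(\omega^*,b_t)$. Suppose that $(u_t-u_0)/t\to su_0/2$ in $L_2(\mu)$, that $b_t\to b^*$ in $\mu$-measure, and that $E(\zeta_t^2)+E_t(\zeta_t^2)$ is bounded. The factorization
$$
(f_t-f_0)/t=(u_t+u_0)\cdot(u_t-u_0)/t
$$
gives (R1). After multiplication by $\zeta_t$, the first factor is bounded in $L_2(\mu)$, while the second converges in $L_2(\mu)$. Their product is uniformly integrable by the Cauchy–Schwarz inequality, which is (R2).

### A.2 Continuity of the Bridge Function Cannot Be Dropped

Suppose that $h(W,X)$ is bounded, with $Th=0$ and $E(Ah^2)>0$. Such an $h$ exists, for example, when there are no covariates, $Y$ is binary, and $W$ takes the same three values in both treatment groups. Result 3, applied to $b^*$ and to $b^*+h$, gives $E(Ah)=0$. Hence $dP_t=(1+tAh)\,dP$ is a law for small $t$, and both $b^*$ and $b^*+h$ are bridge functions for it. Using one or the other as $b_t$ for $t\neq0$ gives derivatives of $\psi_t$ that differ by $E(h^2\mid A=1)>0$, although the score is the same.

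## B Proofs

### B.1 Proof of Result 0

(i) By Assumption 1, $R^*=A-(1-A)\omega^*(Y^0,X)$. By Assumptions 2 and 3, the nonnegative variables $A$ and $(1-A)\omega^*(Y^0,X)$ both have conditional mean $\pi^*(Y^0,X)\le1$ given $(Y^0,W,X)$. Thus $|R^*|$ has conditional mean at most $2$, and $R^*$ has conditional mean zero.

(ii) Since $Y=Y^0+A(Y^1-Y^0)$ and $AR^*=A$,
$$
\zeta(\omega^*,b)=A(Y^1-Y^0)+R^*(Y^0-b).
$$
The first term has mean $\rho\psi^*$, and the second has mean zero by (i).

(iii) The difference $A(Y-b)-\zeta(\omega,b)$ equals $(1-A)\omega(Y,X)(Y-b)$. By (1), it has $Q$-mean zero given $(A,Y,X)$. ∎

### B.2 Proof of Results 1, 2, 3 and 5

*Result 1.* Result 0(i) gives $E(R^*\mid W,X)=0$, that is, $p^*=E\{(1-A)\omega^*\mid W,X\}$. The right side vanishes where $p^*=1$, so $p^*<1$ almost surely. Dividing by $1-p^*$ gives (2).

*Result 2.* By Result 0(i) with $G=1$, the denominator of (3) is $\rho$. By Result 0(ii) with $b=0$, the numerator is $E(AY)-\rho\psi^*=\rho\psi_0^*$. Equation (2) is determined by $P$, and $\omega^*$ solves it. Uniqueness therefore identifies $\omega^*$, and with it $\pi^*=\omega^*/(1+\omega^*)$, $\psi_0^*$ and $\psi^*=E(Y\mid A=1)-\psi_0^*$.

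*Result 3.* By Result 0(ii) and (iii), $\rho\psi^*=E(\zeta^*)=E\{A(Y-b^*)\}$. Divide by $\rho$, and subtract from $E(Y\mid A=1)$ to obtain $\psi_0^*$.

*Result 5.* We need $E\{\zeta(\omega^\dagger,b^\dagger)\}=\rho\psi^*$. If $\omega^\dagger=\omega^*$, this is Result 0(ii). If $b^\dagger$ is a bridge function, it is Result 0(iii) followed by Result 3. ∎

### B.3 Proof of Result 4

(i) Let $\rho_t=E_t(A)$ and $\zeta_t=\zeta(\omega^*,b_t)$. The mean of $\zeta_t$ under $P_t$ is $\rho_t\psi_t$, by Result 0(iii). Its mean under $P$ is $\rho\psi^*$, by Result 0(ii). (If $b_t$ is not known to be $P$-integrable, note that (R2) makes $Ab_t$ so, because $A\zeta_t=A(Y-b_t)$. This suffices, since the proof of Result 0(i) shows that $E|R^*G|=2E|AG|$. Then (R2) also makes $\zeta_t$ integrable under $P_t$.) Subtracting,
$$
\rho_t\psi_t-\rho\psi^*=\int\zeta_t\,(f_t-f_0)\,d\mu . \tag{4}
$$
Divide by $t$. The integrand converges in measure to $\zeta^*sf_0$ by (R1), and it is uniformly integrable by (R2). By Vitali's theorem, $\rho_t\psi_t$ has derivative $E(\zeta^*s)$ at zero. By (R1), $\rho_t$ has derivative $E(As)$. The quotient rule gives
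$$
d\psi_t/dt\,|_{t=0}=E\{(\zeta^*-A\psi^*)s\}/\rho=E\{\mathrm{IF}(O;\omega^*,b^*)\,s\}.
$$
Finally, $\mathrm{IF}(O;\omega^*,b^*)$ has mean zero by Result 5.

(ii) It suffices to show that every bounded mean-zero $s(O)$ is a score, because such functions are dense in the mean-zero subspace of $L_2(P)$. For small $t$, let $dP_t=(1+ts)\,dP$, and define
$$
T_sg=E(sg\mid Y,X,A=0),\qquad r=E\{s(Y-b^*)\mid Y,X,A=0\}.
$$
The operator $T_s$ is bounded between the same spaces as $T$. The function $r$ is square-integrable because $b^*$ and $Y=Tb^*$ are square-integrable among the untreated. For $h\in L_2(W,X)$, the function $b^*+h$ is a bridge function for $P_t$ exactly when $E\{(1+ts)(Y-b^*-h)\mid Y,X,A=0\}=0$, that is, when
$$
(T+tT_s)h=tr .
$$
The operator $T$ is surjective by hypothesis and injective by uniqueness of $b^*$, so it has a bounded inverse. By the Neumann series, $T+tT_s$ has a uniformly bounded inverse for small $t$. Hence $P_t$ has a unique square-integrable bridge function $b_t$, and $\|b_t-b^*\|=O(|t|)$.

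With $\mu=P$ we have $(f_t-f_0)/t=s$, so (R1) holds. Result 0(i) gives $E|\zeta_t-\zeta^*|\le2E|b_t-b^*|\to0$. Thus $\zeta_ts$ converges in $L_1(P)$, which gives (R2). ∎

### B.4 Proof of Result 6

Fix $k$ and write
$$
D_k=\hat\zeta_k-\zeta^*=-R_{\hat\omega_k}\,\delta_b-(1-A)\,\delta_\omega\,e,\qquad e=Y-b^*. \tag{5}
$$

*Size of $D_k$.* The last term of (5) has mean zero by (1), and $R^*\delta_b$ has mean zero by Result 0(i). Therefore
$$
E^{(-k)}(D_k)=E^{(-k)}\{(R^*-R_{\hat\omega_k})\delta_b\}=E^{(-k)}\{(1-A)\delta_\omega\delta_b\}.
$$
Condition on $(Y,X)$ or on $(W,X)$, and apply the Cauchy–Schwarz inequality. This bounds $|E^{(-k)}(D_k)|$ by each product in Assumption 5(iii), so it is $o_P(N^{-1/2})$. Also, for every $M>0$, (5) gives
$$
\|D_k\|\le C\|\delta_b\|+M\|\delta_\omega\|+2C\,\|e\,\mathbf 1(|e|>M)\| .
$$
Letting $N\to\infty$ and then $M\to\infty$ shows that $\|D_k\|=o_P(1)$. Fold $k$ is independent of the other folds, so
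$$
E^{(-k)}\{(\mathbb P_kD_k)^2\}\le\{E^{(-k)}(D_k)\}^2+\|D_k\|^2/n_k,\qquad E^{(-k)}(\mathbb P_kD_k^2)=\|D_k\|^2 .
$$
The conditional Markov inequality now gives
$$
\mathbb P_kD_k=o_P(N^{-1/2}),\qquad \mathbb P_kD_k^2=o_P(1). \tag{6}
$$

*Asymptotic normality.* Put $V=\zeta^*-AY$, which is square-integrable. By (6),
$$
\bar A\hat\psi_k=\mathbb P_N(AY)+\mathbb P_kV+o_P(N^{-1/2}).
$$
In particular, $\hat\psi_k\to\psi^*$ in probability. Average over $k$, using
$$
K^{-1}\sum_k\mathbb P_kV-\mathbb P_NV=\sum_k\Big(\frac1K-\frac{n_k}N\Big)(\mathbb P_kV-EV)=o_P(N^{-1/2}).
$$
This gives $\bar A(\hat\psi-\psi^*)=\mathbb P_N(\zeta^*-A\psi^*)+o_P(N^{-1/2})$. The summands have mean zero and variance $\rho^2\sigma^2$, and $\bar A\to\rho$. The central limit theorem and Slutsky's lemma give the stated limit.

*Variance estimation.* The quantity $\bar A\hat\sigma_k$ is the $L_2(\mathbb P_k)$ norm of $\hat\zeta_k-A\hat\psi_k$. By the triangle inequality and (6), it differs from the $L_2(\mathbb P_k)$ norm of $\zeta^*-A\psi^*$ by at most
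$$
(\mathbb P_kD_k^2)^{1/2}+|\hat\psi_k-\psi^*|=o_P(1).
$$
The latter norm tends to $\rho\sigma$ by the law of large numbers. Hence $\hat\sigma_k^2\to\sigma^2$ in probability for each $k$, and the same holds for $\hat\sigma^2$. ∎
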